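# A Short Convergence Proof for Gao's Generalized Eigenvector Estimating Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao proposed a neural network algorithm that estimates the first generalized eigenvector of a positive definite matrix pencil without a learning rate. Its main convergence theorem concerns the deterministic iteration for a pencil with distinct generalized eigenvalues. It states that the normalized weight vector tends to the first generalized eigenvector, up to sign, whenever the initial vector has a nonzero component along that eigenvector. This paper gives a short, elementary proof. The key observation is that the distance from the weight vector to one fixed multiple of the eigenvector never increases. No case distinction, induction over the eigenvalues or infinite product is needed. Under the same initial condition, the proof shows that the weight vector converges even without normalization, and it requires only the largest eigenvalue to be simple.

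**Index Terms**—Convergence analysis, deterministic discrete-time (DDT) system, generalized eigenvector, Lyapunov function.

## I. Introduction

Beamforming, source separation and many other signal processing tasks lead to the generalized eigenvalue problem

$$R_yw=\lambda R_xw \tag{1}$$

where $R_y,R_x\in\mathbb R^{n\times n}$ are symmetric and positive definite. The solution usually wanted is the first generalized eigenvector $v_1$, which belongs to the largest eigenvalue.

Adaptive algorithms for (1), such as those of Nguyen and Yamada [1] and Feng *et al.* [2], are commonly studied through their deterministic discrete-time (DDT) systems [3]. The resulting convergence conditions restrict the learning rate. Gao [4] proposed an algorithm that has no learning rate. For distinct eigenvalues, [4, Theorem 4] asserts that its normalized weight vector tends to $\pm v_1$ whenever $w^T(0)R_xv_1\ne0$.

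The proof in [4], which is the only one known to us, has two cases, according to whether the norm of the weight vector reaches a certain threshold. Below the threshold the weight vector is bounded, and the argument is brief. Above it, only a linearly growing bound on the norm is obtained, and three lemmas are used to eliminate the unwanted components one at a time. This second case also contains a gap, described in Remark 2.

Related iterations have been studied in optimization. Arora *et al.* [5] bounded the weights in gradient descent on smooth scale-invariant objectives, using a Taylor estimate and a division into two phases. Cai *et al.* [6] bounded them in batch-normalized least squares by reducing to small learning rates. Gao's iteration is a gradient ascent on the logarithm of the generalized Rayleigh quotient, so these techniques are relevant to it, but both treat large and small steps separately. For Rayleigh quotient optimization on the sphere, Alimisis *et al.* [7] proved that the distance to the leading eigenvector contracts if the step is small relative to the initial alignment. Wang *et al.* [8] obtained convergence from a gradient alignment condition with diminishing steps.

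Can a single estimate cover all steps of Gao's algorithm, large or small? It can, if the distance is measured to a suitable multiple of $v_1$. This device is borrowed from the perceptron convergence theorem [9], as proved in [10, Sec. 5.5.2], and is an instance of Fejér monotonicity [11].

This paper makes three contributions for pencils whose largest eigenvalue is simple. 1) A one-step distance inequality is derived for every nonzero weight vector. 2) The convergence theorem of [4] is deduced from it in a few lines, together with convergence of the unnormalized weight vector. 3) The Lyapunov stability of $v_1$ and the instability of the other normalized eigenvectors are obtained without linearization. As in [4, Theorem 4], the matrices are fixed. No claim is made about the stochastic online version.

Section II recalls the algorithm and proves the inequality. Section III treats the equilibrium points. Section IV proves the convergence theorem, using Section II only. Section V gives the conclusion.

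## II. Preliminaries and Learning Algorithm

### A. Notations

All inner products and norms are taken with respect to $R_x$:

$$\langle a,b\rangle=a^TR_xb,\qquad \|a\|=\sqrt{a^TR_xa}.$$

For a weight vector $w\neq0$, we write $p=w^TR_xw$ and $q=w^TR_yw$. Both are positive. An argument $k$, as in $p(k)$, means evaluation at the $k$th iterate $w(k)$.

### B. Generalized Eigen-Decomposition

By the spectral theorem, there is a basis $v_1,\dots,v_n$ with $R_yv_i=\lambda_iR_xv_i$ and $\langle v_i,v_j\rangle=\delta_{ij}$. We assume

$$\lambda_1>\lambda_2\ge\cdots\ge\lambda_n>0 \tag{2}$$

whereas [4] takes all these inequalities to be strict. In the coordinates $z_i=\langle w,v_i\rangle$,

$$w=\sum_{i=1}^n z_iv_i,\qquad p=\sum_{i=1}^n z_i^2,\qquad q=\sum_{i=1}^n\lambda_iz_i^2. \tag{3}$$

### C. Learning Algorithm and One-Step Inequality

Gao's algorithm [4, Eq. (7)] is

$$w(k+1)=w(k)+G(w(k)) \tag{4}$$

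where

$$G(w)=\frac{R_x^{-1}R_yw}{q}-\frac wp=\sum_{i=1}^n\Big(\frac{\lambda_i}{q}-\frac1p\Big)z_iv_i. \tag{5}$$

Denote the coefficient of $z_1v_1$ in (5) by $d$. By (2) and (3),

$$d=\frac{\lambda_1}{q}-\frac1p=\frac1{pq}\sum_{i=2}^n(\lambda_1-\lambda_i)z_i^2\ \ge\ 0. \tag{6}$$

**Lemma 1:** Let $w\ne0$ and $w^+=w+G(w)$. Then $w^+\neq0$, and for every real $t$,

$$\langle w^+,v_1\rangle=(1+d)z_1 \tag{7}$$

$$\|w^+-tv_1\|^2\le\|w-tv_1\|^2-(2tz_1-1)\,d. \tag{8}$$

*Proof:* Write $G=G(w)$. From (3) and (5),

$$\langle G,v_1\rangle=dz_1,\qquad \langle G,w\rangle=\frac qq-\frac pp=0. \tag{9}$$

The first identity gives (7), and the second gives $w^+\ne0$. Since $\lambda_i^2\le\lambda_1\lambda_i$,

$$\|G\|^2=\frac1{q^2}\sum_{i=1}^n\lambda_i^2z_i^2-\frac2p+\frac1p\le\frac{\lambda_1}{q}-\frac1p=d. \tag{10}$$

Therefore

$$\|w^+-tv_1\|^2-\|w-tv_1\|^2=2\langle G,w-tv_1\rangle+\|G\|^2\le-2tz_1d+d.\qquad\blacksquare$$

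In particular, (4) is defined for all $k$ whenever $w(0)\neq0$.

## III. Stability of the Equilibrium Points

By (5), $G(w)=0$ exactly when $R_yw=(q/p)R_xw$. The equilibrium points of (4) are thus the generalized eigenvectors, with any nonzero scaling. The following is the stability statement of [4, Theorem 1], in the sense of Lyapunov.

**Theorem 1:** Under (2), the equilibrium point $v_1$ of (4) is Lyapunov stable, and $v_2,\dots,v_n$ are unstable.

*Proof:* If $\|w-v_1\|\le1/2$, then $z_1\ge1/2$, and (8) with $t=1$ gives $\|w^+-v_1\|\le\|w-v_1\|$. Every ball about $v_1$ of radius at most $1/2$ is therefore invariant, which proves stability.

Now let $i\ge2$. On the closed ball of radius $1/2$ about $v_i$, we have $z_i\ge1/2$. By (6) and compactness, $d$ has a minimum $d_0>0$ on this ball. Take $w(0)=v_i+\varepsilon v_1$ with $\varepsilon>0$ arbitrarily small. If all iterates stayed in the ball, (7) would give $z_1(k)\ge\varepsilon(1+d_0)^k\to\infty$, a contradiction. $\blacksquare$

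The point $v_1$ is not asymptotically stable, because its nearby multiples are also equilibrium points. The next section shows that its direction is attracting.

## IV. Convergence Characteristic Analysis

### A. Convergence Theorem

**Theorem 2:** Assume (2) and $z_1(0)=w^T(0)R_xv_1\ne0$. Then the iterates of (4) converge to $av_1$ for some real $a$ with $a/z_1(0)\ge1$. In particular,

$$\lim_{k\to\infty}\frac{w(k)}{\|w(k)\|}=\operatorname{sgn}(z_1(0))\,v_1. \tag{11}$$

*Proof:* Put

$$t=\frac1{z_1(0)},\qquad V(k)=\|w(k)-tv_1\|^2.$$

The sequence $tz_1(k)$ starts at $1$ and is nondecreasing by (6) and (7). Hence (8) gives

$$0\le d(k)\le V(k)-V(k+1). \tag{12}$$

So $V(k)$ is nonincreasing and, being nonnegative, converges. It follows that $w(k)$ is bounded and that $d(k)\to0$. By (6),

$$\sum_{i=2}^n(\lambda_1-\lambda_i)z_i^2(k)=p(k)\,q(k)\,d(k)\to0 \tag{13}$$

and thus $z_i(k)\to0$ for every $i\ge2$. Finally, the bounded nondecreasing sequence $tz_1(k)$ has a limit $c\ge1$. Therefore $w(k)\to cz_1(0)v_1\neq0$, and (11) follows. $\blacksquare$

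### B. Analysis Conclusions and Remarks

*Remark 1:* Theorem 2 contains [4, Theorem 4], with no restriction on the initial norm. Its initial condition is also necessary, since $z_1(0)=0$ forces $z_1(k)=0$ for all $k$ by (7). Moreover, $V(k)\le V(0)$ and the triangle inequality give the explicit bound

$$\|w(k)\|\le\|w(0)\|+\frac{2}{|z_1(0)|},\qquad k\ge0. \tag{14}$$

*Remark 2:* Three ingredients above already occur in [4]: the orthogonality of $G(w)$ and $w$ (used in Eq. (20) there), the monotonicity of $|z_1(k)|$ (Eq. (26)), and the closing step (13) for bounded iterates (Eqs. (30)–(32)). Estimate (10) is a special case of the Bhatia–Davis variance bound [12]. What this paper adds is inequality (8) and the choice $t=1/z_1(0)$. Together they remove the threshold and the whole second case of [4], namely its Lemmas 1–3 and Theorem 3.

They also close a gap in that case. Eqs. (45) and (56) of [4] infer that a product $\prod_k[1-\theta(k)]$ vanishes from $0<\theta(k)<1$. This inference requires $\sum_k\theta(k)=\infty$. However, the sequences defined in Eqs. (43) and (54) of [4] are $O(k^{-2})$, so the products have positive limits.

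*Remark 3:* The proof also covers complex Hermitian positive definite pencils, with conjugate transposes in place of transposes, and a largest eigenvalue of any multiplicity $m$. Let $u$ be the $R_x$-orthogonal projection of $w(0)$ onto the eigenspace of $\lambda_1$, and assume $u\ne0$. In each eigenspace, choose an $R_x$-orthonormal basis such that the projection of $w(0)$ is a nonnegative multiple of the first basis vector. Then $v_1=u/\|u\|$, all $z_i(0)$ are real, and $z_i(0)=0$ for $2\le i\le m$.

By (5), each step multiplies every coordinate by a real number. The coordinates therefore stay real, and those with $2\le i\le m$ stay zero. Lemma 1 and (12) hold along the iterates as before, and (13) gives $z_i(k)\to0$ for $i>m$. Hence $w(k)\to cu$ for some $c\ge1$.

## V. Conclusion

For a positive definite pencil with a simple largest eigenvalue and an initial vector with $z_1(0)\ne0$, the squared distance to $v_1/z_1(0)$ never increases along Gao's deterministic iteration. This bounds the weight vector, and the decrease at each step controls all the unwanted components at once. The convergence theorem of [4] follows, as does convergence of the weight vector itself. Whether a similar argument applies when the two matrices are estimated from samples is left for future work.

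## References

[1] T. D. Nguyen and I. Yamada, "Adaptive normalized quasi-Newton algorithms for extraction of generalized eigen-pairs and their convergence analysis," *IEEE Trans. Signal Process.*, vol. 61, no. 6, 2013.

[2] X. Feng, X. Kong, Z. Duan, and H. Ma, "Adaptive generalized eigen-pairs extraction algorithms and their convergence analysis," *IEEE Trans. Signal Process.*, vol. 64, no. 11, 2016.

[3] P. J. Zufiria, "On the discrete-time dynamics of the basic Hebbian neural network node," *IEEE Trans. Neural Netw.*, vol. 13, no. 6, 2002.

[4] Y. B. Gao, "Adaptive generalized eigenvector estimating algorithm for Hermitian matrix pencil," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 11, pp. 1967–1979, 2022.

[5] S. Arora, Z. Li, and K. Lyu, "Theoretical analysis of auto rate-tuning by batch normalization," in *Proc. ICLR*, 2019, arXiv:1812.03981.

[6] Y. Cai, Q. Li, and Z. Shen, "A quantitative analysis of the effect of batch normalization on gradient descent," in *Proc. ICML*, 2019, arXiv:1810.00122.

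[7] F. Alimisis, P. Davies, B. Vandereycken, and D. Alistarh, "Distributed principal component analysis with limited communication," in *Proc. NeurIPS*, 2021, arXiv:2110.14391.

[8] P. Wang, N. Zarifis, and J. Diakonikolas, "Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle," arXiv:2609.07723, 2026.

[9] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, vol. 12, 1962, pp. 615–622.

[10] R. O. Duda, P. E. Hart, and D. G. Stork, *Pattern Classification*, 2nd ed. New York: Wiley, 2001.

[11] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, pp. 393–404, 1954.

[12] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, vol. 107, no. 4, pp. 353–357, 2000.
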